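\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\LIK{\mathbf{LIK}}
\def\PML{\mathbf{P}}
\def\IPL{\mathbf{IPL}}
\def\D{\mathbf{D}}
\def\T{\mathbf{T}}
\def\LL{\mathbf{L}}
\def\Ad{(\mathbf{Ad})}
\def\Af{(\mathbf{Af})}
\def\fb{(4\square)}
\def\fd{(4\lozenge)}
\def\yes{\mathtt{yes}}
\def\no{\mathtt{no}}
\def\Test{\mathtt{Test}}
\def\Update{\mathtt{Update}}
\def\Next{\mathtt{Next}}
\def\Prog{\mathtt{Prog}}
\def\Bad{\mathtt{Bad}}
\def\Store{\mathtt{Store}}
\def\degre{\mathtt{deg}}
\begin{document}
\title{Intuitionistic modal logic $\LIK4$ minus either of its two transitivity axioms is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decidable intuitionistic modal logic $\LIK4$ has two transitivity axioms, $\square p\rightarrow\square\square p$ and $\lozenge\lozenge p\rightarrow\lozenge p$.
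We show that deleting either one leaves an undecidable logic without the finite frame property.
In fact, Dunn's positive modal logic, which has neither negation nor nested implication, becomes undecidable when exactly one of these axioms is added to it.
If seriality or reflexivity is postulated as well, the intuitionistic logic that keeps the first axiom is still undecidable, whereas the one that keeps the second axiom is decidable.
\end{abstract}
Undecidability.
Positive modal logic.
Finite frame property.

\section{Introduction}\label{section:introduction}

Balbiani, Gencer and Tinchev~\cite{BGT} have shown that $\LIK4$ is decidable.
This logic extends the decidable logic $\LIK$~\cite{BGGO} with the axioms
$$\fb\quad\square p\rightarrow\square\square p\qquad\qquad\fd\quad\lozenge\lozenge p\rightarrow\lozenge p,$$
which are classically interchangeable.
We show that decidability needs both of them.

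The obstacle is already present in the positive modal logic $\PML$ of Dunn~\cite{Dunn}, which consists of the implications between implication-free formulas that belong to $\LIK$.
Each of $\PML+\fb$ and $\PML+\fd$ is undecidable, even for formulas of modal degree at most $3$.
We also determine what happens in the presence of the seriality axiom $\D$ or the reflexivity axioms $\T$.
All entries of the following table are proved below.
\begin{center}
\begin{tabular}{l|cc}
 & with $\fb$ only & with $\fd$ only\\
\hline
$\LIK$ & undecidable & undecidable\\
$\PML$ & undecidable & undecidable\\
$\LIK+\D$, $\LIK+\T$ & undecidable & decidable\\
$\PML+\D$, $\PML+\T$ & decidable & decidable
\end{tabular}
\end{center}

Sections~\ref{section:syntax}--\ref{section:canonical} recall the syntax, the semantics, the axioms and the canonical model, and discuss earlier work.
Their lemmas are essentially known.
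Section~\ref{section:machines} associates formulas to two-counter machines.
Sections~\ref{section:rejecting} and~\ref{section:accepting} relate these formulas to rejecting and accepting runs, and Section~\ref{section:undecidability} derives the undecidability results.
Sections~\ref{section:layers} and~\ref{section:ffp} obtain the decidability results from a finite frame property that holds for a large family of extensions of $\LIK+\D$.

\section{Some notations}

For all binary relations $R,S$ on a set $W$, we write $s\,(R\circ S)\,t$ when $sRu$ and $uSt$ for some $u\in W$.
The transitive closure of $R$ is $R^{+}$, and $R(s)=\{t\in W: sRt\}$.
The elements of $R(s)$ are the {\em successors}\/ of $s$.
The converse of a preorder $\leq$ is $\geq$.
Intuitionistic propositional logic is denoted $\IPL$.

\section{Syntax}\label{section:syntax}

{\em Formulas}\/ are built from a countably infinite set of {\em atoms}\/ by the grammar
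$$A\ ::=\ p\mid(A\rightarrow A)\mid\top\mid\bot\mid(A\wedge A)\mid(A\vee A)\mid\square A\mid\lozenge A.$$
We abbreviate $A\rightarrow\bot$ as $\neg A$.
The {\em modal degree}\/ $\degre(A)$ is the maximal number of nested modal connectives in $A$.
The {\em depth}\/ of an occurrence of an atom is the number of modal connectives in whose scope it lies.

A formula is {\em positive}\/ if $\rightarrow$ does not occur in it.
A {\em sequent}\/ is a formula $A\rightarrow B$ where $A$ and $B$ are positive.
The {\em dual}\/ $A^{\partial}$ of a positive formula $A$ is obtained by exchanging $\top$ with $\bot$, $\wedge$ with $\vee$ and $\square$ with $\lozenge$.

\section{Relational semantics}\label{section:semantics}

In this note, a {\em frame}\/ is a triple $(W,\leq,R)$ where $\leq$ is a preorder on the nonempty set $W$ and $R$ is a binary relation on $W$ such that whenever $s\leq s'$,
\begin{itemize}
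\item for all $t\in R(s)$, there exists $t'\in R(s')$ such that $t\leq t'$ ({\em forward confluence}),
\item for all $t'\in R(s')$, there exists $t\in R(s)$ such that $t\leq t'$ ({\em downward confluence}).
\end{itemize}
It is enough to check these conditions on a set of pairs $(s,s')$ generating $\leq$.

A {\em model}\/ is a frame together with a {\em valuation}\/ $V$, which assigns an upward closed subset of $W$ to each atom.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are interpreted as usual, and
\begin{itemize}
\item $s\models A\rightarrow B$ if and only if every $t\geq s$ satisfying $A$ satisfies $B$,
\item $s\models\square A$ if and only if every $t\in R(s)$ satisfies $A$,
\item $s\models\lozenge A$ if and only if some $t\in R(s)$ satisfies $A$.
\end{itemize}
The confluence conditions give {\em heredity}\/: if $s\models A$ and $s\leq t$ then $t\models A$.
A formula is {\em valid}\/ in a frame if it is satisfied at all worlds under all valuations.

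A frame is {\em serial}, {\em reflexive}\/ or {\em acyclic}\/ if $R$ is.
It is {\em $\square$-transitive}\/ if ${R\circ R}\subseteq{R\circ{\leq}}$, and it is {\em $\lozenge$-transitive}\/ if ${R\circ R}\subseteq{R\circ{\geq}}$.

The truth conditions go back to Bo\v{z}i\'{c} and Do\v{s}en~\cite{BD}.
The same frames were used for positive formulas by Celani and Jansana~\cite{CJ}.
Their purpose was to remedy a defect of the unordered semantics of~\cite{Dunn}, for which an axiom added without its dual may give an incomplete calculus.

The {\em dual}\/ of a model $(W,\leq,R,V)$ is the model $(W,\geq,R,V^{\partial})$ where $V^{\partial}(p)=W\setminus V(p)$.
Dualization exchanges the two confluence conditions, and it exchanges $\square$-transitivity with $\lozenge$-transitivity.

\begin{lemma}[Duality]\label{lemma:duality}
Let $A$ be positive.
A world satisfies $A^{\partial}$ in the dual of a model if and only if it does not satisfy $A$ in that model.
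Hence, a sequent $A\rightarrow B$ is valid in $(W,\leq,R)$ if and only if $B^{\partial}\rightarrow A^{\partial}$ is valid in $(W,\geq,R)$.
\end{lemma}
\begin{proof}
By induction on $A$.
\end{proof}

\begin{lemma}\label{lemma:correspondence}
A frame validates $\fd$ if and only if it is $\lozenge$-transitive.
It validates $\fb$ if and only if it is $\square$-transitive.
\end{lemma}
\begin{proof}
By heredity, $\lozenge$-transitive frames validate $\fd$.
Conversely, suppose $\fd$ is valid and $sRtRu$.
With $V(p)=\{v: u\leq v\}$ we have $s\models\lozenge\lozenge p$.
Thus $s\models\lozenge p$, so some successor of $s$ is above $u$.
The second statement follows by Lemma~\ref{lemma:duality}.
\end{proof}

\begin{lemma}\label{lemma:far}
In a model based on a $\lozenge$-transitive frame, if $t\in R^{+}(s)$ and $t\models A$ then $s\models\lozenge A$.
In a model based on a $\square$-transitive frame, if $t\in R^{+}(s)$ and $s\models\square A$ then $t\models A$.
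\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:correspondence} and induction on the length of an $R$-path from $s$ to $t$.
\end{proof}

\section{Axiomatization}\label{section:axiomatization}

Consider the rules $\frac{A\rightarrow B}{\square A\rightarrow\square B}$ and $\frac{A\rightarrow B}{\lozenge A\rightarrow\lozenge B}$ and the sequents
$$\begin{array}{ll}
\square p\wedge\square q\rightarrow\square(p\wedge q), & \lozenge(p\vee q)\rightarrow\lozenge p\vee\lozenge q,\\[2pt]
\top\rightarrow\square\top, & \lozenge\bot\rightarrow\bot,\\[2pt]
\Ad\ \ \square(p\vee q)\rightarrow\lozenge p\vee\square q,\qquad & \Af\ \ \square p\wedge\lozenge q\rightarrow\lozenge(p\wedge q).
\end{array}$$
A {\em logic}\/ is a set of formulas that contains the axioms of $\IPL$ and these six sequents, and is closed under uniform substitution, modus ponens and these two rules.
The least logic is $\LIK$.\footnote{In~\cite{BGT}, $\Af$ is written $\lozenge(p\rightarrow q)\rightarrow(\square p\rightarrow\lozenge q)$. The two forms are interderivable by the rule for $\lozenge$.}
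The least logic containing a set $\Gamma$ of formulas is $\LIK+\Gamma$.

For all sets $\Gamma$ of sequents, let $\PML+\Gamma$ be the set of sequents derivable from the positive instances of $\Gamma$ and of the six sequents above, by means of the two rules and the axioms and rules of bounded distributive lattices, with $\rightarrow$ read as the lattice order.
For $\Gamma=\emptyset$, this is the calculus $\PML$ of~\cite{Dunn}, in its version with $\top$ and $\bot$.

Let $\D$ be the sequent $\top\rightarrow\lozenge\top$, and let $\T$ be the pair of sequents $\square p\rightarrow p$ and $p\rightarrow\lozenge p$.
Notice that $\D$ is an instance of the last one.
For all $\Gamma\subseteq\{\D,\T,\fb,\fd\}$, a {\em $\Gamma$-frame}\/ is a frame having the corresponding properties among seriality, reflexivity, $\square$-transitivity and $\lozenge$-transitivity.

Earlier work on the decision problem takes $\fb$ and $\fd$ together.
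Besides $\LIK4$, the logic $\LIK4+\T$ is decidable: this is shown in~\cite{BDFM}, where it is called $\mathbf{S4I}$.
Fern\'{a}ndez-Duque, McLean and Zenger~\cite{FMZ} prove decidability for the language with dual implication, under any combination of seriality, reflexivity and transitivity of $R$.
The logic $\mathbf{IK4}$ has recently been proved decidable too~\cite{Piazza,GKMS,FD}; our arguments rely on downward confluence and do not concern $\mathbf{IK}$.
On the negative side, undecidable calculi without negation can be obtained by using several modalities and writing a word rewriting system into the axioms~\cite{Beklemishev}.
Here, the only axiom added to $\PML$ is a standard one.

A logic has the {\em finite frame property}\/ if every formula outside it is refuted in some finite frame validating it.
By the argument of Harrop~\cite{Harrop}, a finitely axiomatized logic with this property is decidable.

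\section{Canonical model}\label{section:canonical}

The following construction comes from~\cite{Dunn,CJ,BGGO}.
Let $\LL$ be either a logic, or a calculus $\PML+\Gamma$.
In the latter case, only positive formulas are considered as members of filters and ideals.
Formulas form a bounded distributive lattice modulo $\LL$-equivalence, with $A$ below $B$ when $A\rightarrow B\in\LL$.
Filters and ideals refer to this order.
Suppose $\top\rightarrow\bot\notin\LL$.

Let $W_{c}$ be the set of all prime filters, ordered by inclusion, and let $V_{c}(p)=\{s\in W_{c}: p\in s\}$.
Let $sR_{c}t$ hold if and only if for all $A$, $\square A\in s$ implies $A\in t$, and $A\in t$ implies $\lozenge A\in s$.

\begin{lemma}[Existence Lemma]\label{lemma:existence}
Let $s\in W_{c}$.
\begin{enumerate}
\item If $F$ is a filter and $\lozenge A\in s$ for all $A\in F$, then some $t\in R_{c}(s)$ includes $F$.
\item If $I$ is an ideal and $\square A\notin s$ for all $A\in I$, then some $t\in R_{c}(s)$ is disjoint from $I$.
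\end{enumerate}
\end{lemma}
\begin{proof}
The set $G=\{B:\square B\in s\}$ is a filter and the set $J=\{C:\lozenge C\notin s\}$ is an ideal.
Moreover, $sR_{c}t$ if and only if $G\subseteq t$ and $t\cap J=\emptyset$.

(1) Suppose $B\wedge A\rightarrow C\in\LL$ with $A\in F$, $B\in G$ and $C\in J$.
By $\Af$, $\lozenge C\in s$: a contradiction.
Hence, the filter generated by $F\cup G$ is disjoint from $J$, and the prime filter theorem gives $t$.

(2) Suppose $B\rightarrow C\vee A\in\LL$ with $A\in I$, $B\in G$ and $C\in J$.
By $\Ad$, $\lozenge C\vee\square A\in s$: a contradiction, since $s$ is prime.
Hence, $G$ is disjoint from the ideal generated by $I\cup J$, and we conclude in the same way.
\end{proof}

\begin{lemma}[Canonical Truth Lemma]\label{lemma:truth}
$(W_{c},\subseteq,R_{c},V_{c})$ is a model.
For all formulas $A$ under consideration and all $s\in W_{c}$, $s\models A$ if and only if $A\in s$.
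\end{lemma}
\begin{proof}
Let $s\subseteq s'$.
If $sR_{c}t$, apply Lemma~\ref{lemma:existence}(1) to $s'$ and $F=t$.
If $s'R_{c}t'$, apply Lemma~\ref{lemma:existence}(2) to $s$ and the complement of $t'$.
This gives both confluences.
The equivalence is proved by induction on $A$.
The modal cases use Lemma~\ref{lemma:existence} with principal filters and ideals, and the other cases are as for $\IPL$.
\end{proof}

\begin{lemma}[Soundness and Completeness]\label{lemma:completeness}
Let $\Gamma\subseteq\{\D,\T,\fb,\fd\}$.
Then $\LIK+\Gamma$ is the set of all formulas valid in all $\Gamma$-frames, and $\PML+\Gamma$ is the set of all sequents valid in all $\Gamma$-frames.
\end{lemma}
\begin{proof}
Soundness is routine.
For completeness, by Lemma~\ref{lemma:truth} and the prime filter theorem, it suffices to see that the canonical frame is a $\Gamma$-frame.
This is immediate for $\D$ and $\T$.
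Suppose $sR_{c}tR_{c}u$.
In the presence of $\fd$, Lemma~\ref{lemma:existence}(1) applies to $s$ and $F=u$.
In the presence of $\fb$, Lemma~\ref{lemma:existence}(2) applies to $s$ and the complement of $u$.
\end{proof}

\section{Machines and their formulas}\label{section:machines}

A {\em machine}\/ is a deterministic two-counter machine with a finite set $Q$ of states, an initial state $q_{0}$ and two halting states $\yes$ and $\no$.
It starts with both counters equal to $0$.
It {\em accepts}\/ if it reaches $\yes$ and it {\em rejects}\/ if it reaches $\no$.
The next lemma is the recursive inseparability of the Turing machines that output $0$ from those that output $1$~\cite{Rogers}, combined with Minsky's simulation~\cite{Minsky}.

\begin{lemma}\label{lemma:inseparable}
No decidable set of machines contains all rejecting machines and no accepting machine.
\end{lemma}

It will be convenient never to decrement.
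We therefore use four {\em registers}\/ $\vec{n}=(n_{1},n_{2},n_{3},n_{4})\in\N^{4}$, and we represent counter $k\in\{1,2\}$ by $n_{k}-n_{k+2}$.
A {\em move}\/ consists of a {\em guard}, an {\em increment}\/ $\vec{\varepsilon}\in\{0,1\}^{4}$ and a {\em target}\/ state.
The instruction at a non-halting state is replaced by moves as follows.
\begin{itemize}
\item ``Increment counter $k$ and go to $q'$'' gives one move. Its guard is trivial, it increments register $k$ only, and its target is $q'$.
\item ``If counter $k$ is positive, decrement it and go to $q'$, else go to $q''$'' gives two moves. The first has guard $n_{k}>n_{k+2}$, increments register $k+2$ only, and has target $q'$. The second has guard $n_{k}\leq n_{k+2}$, increments nothing, and has target $q''$.
\end{itemize}
At each non-halting configuration $(q,\vec{n})$, exactly one move from $q$ is {\em enabled}, in the sense that its guard holds.
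It leads to $(q',\vec{n}+\vec{\varepsilon})$, where $q'$ is its target.
The {\em run}\/ is the resulting sequence $(q_{0},\vec{n}^{0}),(q_{1},\vec{n}^{1}),\ldots$ with $\vec{n}^{0}=\vec{0}$.

From now on and up to the end of Section~\ref{section:accepting}, let $M$ be a machine.
For all $c\in\{0,1\}$, $1\leq j\leq4$ and $q\in Q$, we take distinct atoms $l_{j}^{c}$, $h_{j}^{c}$, $p_{q}^{c}$ and $\bar{p}_{q}^{c}$.
Superscripts of atoms, and of the formulas $\Test$, $\Update$, $\Next$ and $\Store$ below, are read modulo $2$.
The atoms $l_{j}^{c}$ and $h_{j}^{c}$ form {\em bank $c$}.

Our formulas come in two versions, which differ in the meaning of two abbreviations $\blacksquare$ and $\blacklozenge$.
In the {\em plain version}, $\blacksquare$ is $\square$ and $\blacklozenge$ is $\lozenge$.
The {\em alternating version}\/ is needed only for serial and reflexive frames.
It uses two more atoms $e_{0}$ and $e_{1}$:
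\begin{align*}
\blacksquare C&=(e_{0}\wedge\square(e_{0}\vee C))\vee(e_{1}\wedge\square(e_{1}\vee C)),\\
\blacklozenge C&=(e_{0}\wedge\lozenge(e_{1}\wedge C))\vee(e_{1}\wedge\lozenge(e_{0}\wedge C)).
\end{align*}
Exponents on $\blacksquare$ and $\blacklozenge$ denote iteration.
For all $c\in\{0,1\}$ and all moves $\mu$ with increment $\vec{\varepsilon}$ and target $q'$, let
\begin{align*}
\Test_{\mu}^{c}&=\begin{cases}
\top&\text{if the guard is trivial,}\\
\lozenge(l_{k}^{c}\wedge h_{k+2}^{c})&\text{if the guard is }n_{k}>n_{k+2},\\
\lozenge(h_{k}^{c}\wedge\blacksquare l_{k+2}^{c})&\text{if the guard is }n_{k}\leq n_{k+2},
\end{cases}\\
\Update_{\mu}^{c}&=\square\bigwedge_{j}\big((l_{j}^{c+1}\wedge\blacksquare^{\varepsilon_{j}}l_{j}^{c})\vee(h_{j}^{c+1}\wedge\blacklozenge^{\varepsilon_{j}}h_{j}^{c})\big),\\
\Next_{\mu}^{c}&=\lozenge\Big(p_{q'}^{c+1}\wedge\square\bigwedge_{j}(l_{j}^{c+1}\vee h_{j}^{c+1})\Big).
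\end{align*}
Then let
\begin{align*}
\Prog&=\bigwedge_{c}\ \bigwedge_{q\notin\{\yes,\no\}}\Big(\bar{p}_{q}^{c}\vee\bigvee_{\mu\text{ from }q}(\Test_{\mu}^{c}\wedge\Update_{\mu}^{c}\wedge\Next_{\mu}^{c})\Big),\\
\Bad&=p_{\no}^{0}\vee p_{\no}^{1}\vee\bigvee_{c,q}(p_{q}^{c}\wedge\bar{p}_{q}^{c})\vee\bigvee_{c,j}(l_{j}^{c}\wedge h_{j}^{c}),\\
A_{M}&=\square\Prog\wedge\lozenge\Big(p_{q_{0}}^{0}\wedge\square\bigwedge_{j}h_{j}^{0}\Big),\\
B_{M}&=\lozenge\Bad.
\end{align*}
The formulas $A_{M}$ and $B_{M}$ are positive and computable from $M$.
In the plain version, their modal degree is at most $3$.

The idea is as follows.
A world stores the value $n$ in register $j$ of bank $c$ when its successors of rank less than $n$ are marked $l_{j}^{c}$ and its other successors are marked $h_{j}^{c}$.
Here the rank measures the length of the outgoing paths.\footnote{Naming counter values by variable-free formulas of growing degree is a familiar device in modal simulations of Minsky machines; see~\cite[Chapter~16]{CZ}. In the usual constructions of undecidable logics the program is written into the axioms, whereas here it is part of the formula being tested.}
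Such a world writes the next values into the other bank, and one of its successors takes them over.
By $\fd$, what is forbidden at the successors of a world is forbidden at all its descendants, so the values are handed on faithfully.
In the absence of $\fb$, the obligation to fill the old bank is not handed on, so that bank can be used again.

\section{Rejecting runs}\label{section:rejecting}

In this section, we work in a model based on a $\lozenge$-transitive frame $(W,\leq,R)$, and we fix $r\in W$ such that $r\models A_{M}$ and $r\not\models B_{M}$.
In the alternating version, we also assume that each world of $R^{+}(r)$ satisfies exactly one of $e_{0}$ and $e_{1}$.
By Lemma~\ref{lemma:far}, no world of $R^{+}(r)$ satisfies $\Bad$.

In the plain version, let $S=R$.
In the alternating version, let $S$ consist of the pairs in $R$ whose members disagree on $e_{0}$.
In both versions, $S\subseteq R$, and on $R^{+}(r)$ the operators $\blacksquare$ and $\blacklozenge$ are the box and the diamond of $S$.

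The {\em rank}\/ $\delta(w)\in\N\cup\{\infty\}$ of $w\in R^{+}(r)$ is the supremum of the lengths of the $S$-paths starting at $w$.
Thus $w\models\blacksquare^{n}\bot$ if and only if $\delta(w)<n$, and $w\models\blacklozenge^{n}\top$ if and only if $\delta(w)\geq n$.
For all $\vec{n}\in\N^{4}$, let
$$\Store^{c}(\vec{n})=\square\bigwedge_{j}\big((l_{j}^{c}\wedge\blacksquare^{n_{j}}\bot)\vee(h_{j}^{c}\wedge\blacklozenge^{n_{j}}\top)\big).$$

\begin{lemma}\label{lemma:reading}
Let $x\in R(r)$ satisfy $\Store^{c}(\vec{n})$.
For all $w\in R^{+}(x)$, all $j$ and all $\varepsilon\in\{0,1\}$,
\begin{enumerate}
\item if $w\models\blacksquare^{\varepsilon}l_{j}^{c}$ then $\delta(w)<n_{j}+\varepsilon$,
\item if $w\models\blacklozenge^{\varepsilon}h_{j}^{c}$ then $\delta(w)\geq n_{j}+\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Firstly, let $\varepsilon=0$.
If (1) fails then $w\models l_{j}^{c}\wedge\blacklozenge^{n_{j}}\top$.
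By Lemma~\ref{lemma:far}, some $w'\in R(x)$ satisfies the same formula.
Since $w'\not\models\blacksquare^{n_{j}}\bot$ and $x\models\Store^{c}(\vec{n})$, we have $w'\models h_{j}^{c}$.
Hence $w'\models\Bad$: a contradiction.
If (2) fails then, in the same way, some $w'\in R(x)$ satisfies $h_{j}^{c}\wedge\blacksquare^{n_{j}}\bot$.
Thus $w'\models l_{j}^{c}$, and $w'\models\Bad$: a contradiction.

Secondly, let $\varepsilon=1$.
The previous case applies to the elements of $S(w)$, since they belong to $R^{+}(x)$.
If $w\models\blacksquare l_{j}^{c}$ then all of them have rank less than $n_{j}$, so $\delta(w)<n_{j}+1$.
If $w\models\blacklozenge h_{j}^{c}$ then one of them has rank at least $n_{j}$, so $\delta(w)\geq n_{j}+1$.
\end{proof}

\begin{lemma}\label{lemma:simulation}
For each configuration $(q_{i},\vec{n}^{i})$ of the run of $M$, some successor of $r$ satisfies $p_{q_{i}}^{i}\wedge\Store^{i}(\vec{n}^{i})$.
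\end{lemma}
\begin{proof}
By induction on $i$.
For $i=0$, use the second conjunct of $A_{M}$.

Suppose $q_{i}$ is non-halting and $x\in R(r)$ satisfies $p_{q_{i}}^{i}\wedge\Store^{i}(\vec{n}^{i})$.
Since $x\not\models\Bad$, we have $x\not\models\bar{p}_{q_{i}}^{i}$.
Since $x\models\Prog$, there exists a move $\mu$ from $q_{i}$ such that $x$ satisfies $\Test_{\mu}^{i}$, $\Update_{\mu}^{i}$ and $\Next_{\mu}^{i}$.

We claim that $\mu$ is enabled.
If its guard is not trivial, let $w\in R(x)$ be a witness for $\Test_{\mu}^{i}$.
By Lemma~\ref{lemma:reading}, $n^{i}_{k+2}\leq\delta(w)<n^{i}_{k}$ when the guard is $n_{k}>n_{k+2}$, and $n^{i}_{k}\leq\delta(w)<n^{i}_{k+2}+1$ when the guard is $n_{k}\leq n_{k+2}$.
In both cases the guard holds.
Hence, the target of $\mu$ is $q_{i+1}$ and its increment $\vec{\varepsilon}$ satisfies $\vec{n}^{i+1}=\vec{n}^{i}+\vec{\varepsilon}$.

Let $w\in R(x)$ and $1\leq j\leq 4$.
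By $\Update_{\mu}^{i}$ and Lemma~\ref{lemma:reading}, either $w\models l_{j}^{i+1}$ and $\delta(w)<n_{j}^{i+1}$, or $w\models h_{j}^{i+1}$ and $\delta(w)\geq n_{j}^{i+1}$.
Thus $x\models\Store^{i+1}(\vec{n}^{i+1})$.

By $\Next_{\mu}^{i}$, some $z\in R(x)$ satisfies $p_{q_{i+1}}^{i+1}$ and $\square\bigwedge_{j}(l_{j}^{i+1}\vee h_{j}^{i+1})$.
Since $R(z)\subseteq R^{+}(x)$, Lemma~\ref{lemma:reading}, now applied to bank $i+1$, gives $z\models\Store^{i+1}(\vec{n}^{i+1})$.
Since $z\in R^{+}(r)$, Lemma~\ref{lemma:far} provides the required successor of $r$.
\end{proof}

\begin{lemma}\label{lemma:rejecting}
Under the assumptions of this section, $M$ does not reject.
\end{lemma}
\begin{proof}
Otherwise, by Lemma~\ref{lemma:simulation}, some successor of $r$ satisfies $p_{\no}^{0}$ or $p_{\no}^{1}$, and therefore $\Bad$.
\end{proof}

\section{Accepting runs}\label{section:accepting}

In this section, we suppose that $M$ accepts, and that its run is $(q_{i},\vec{n}^{i})_{0\leq i\leq N}$.
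Let $\vec{n}^{N+1}=\vec{n}^{N}$.
For all $i\leq N$, let $H_{i}=2N+1-i$.
Notice that all register values are at most $N$ and that $H_{i}>N$.

The {\em columns}\/ are the symbols $o,z_{0},\ldots,z_{N},x_{0},\ldots,x_{N}$.
Let $\preceq$ be the least partial order on columns such that $o\preceq z_{i}\preceq x_{i}$ for all $i\leq N$, and $z_{i+1}\preceq x_{i}$ for all $i<N$.

Let $W$ consist of
\begin{itemize}
\item a {\em root}\/ $r$,
\item {\em control worlds}\/ $Z_{i}$ and $X_{i}$, for all $i\leq N$,
\item {\em data worlds}\/ $(\kappa,m)$, for all columns $\kappa$ and all $0\leq m\leq H_{0}$.
\end{itemize}
Let $\leq$ be the least partial order on $W$ such that
$$(\kappa,m)\leq(\kappa',m)\ \text{ if }\kappa\preceq\kappa',\qquad\qquad(o,H_{i})\leq Z_{i}\leq X_{i}.$$
Let $R$ be given by
\begin{align*}
R(\kappa,m)&=\{(\kappa,m'): m'<m\},\\
R(Z_{i})&=\{(z_{i},m): m<H_{i}\}\cup\{(o,H_{i}-1)\},\\
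R(X_{i})&=\{(x_{i},m): m<H_{i}\}\cup\{Z_{i+1}\},\\
R(r)&=\{X_{i}: i\leq N\}\cup\{(x_{i},m): i\leq N,\ m\leq H_{0}\},
\end{align*}
where $Z_{i+1}$ is omitted when $i=N$.
The $\leq$-maximal worlds are $r$ and its successors.

\begin{lemma}\label{lemma:frame}
$(W,\leq,R)$ is a finite, acyclic and $\lozenge$-transitive frame.
\end{lemma}
\begin{proof}
Finiteness and acyclicity are clear.
We check both confluences on the generating pairs of $\leq$.
\begin{itemize}
\item For $(\kappa,m)\leq(\kappa',m)$, match $(\kappa,m')$ with $(\kappa',m')$ for all $m'<m$.
\item For $(o,H_{i})\leq Z_{i}$, match $(o,m)$ with $(z_{i},m)$ for all $m<H_{i}$, and match $(o,H_{i}-1)$ with itself.
\item For $Z_{i}\leq X_{i}$, match $(z_{i},m)$ with $(x_{i},m)$ for all $m<H_{i}$, and match $(o,H_{i}-1)$ with $(x_{i},H_{i}-1)$.
When $i<N$, also match $(o,H_{i}-1)=(o,H_{i+1})$ with $Z_{i+1}$.
\end{itemize}
As for $\lozenge$-transitivity, suppose $sRtRu$.
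If $s$ is a data world then $sRu$.
If $s=Z_{i}$ then $u=(\kappa,m)$ with $\kappa\in\{o,z_{i}\}$ and $m<H_{i}$, so $u\leq(z_{i},m)\in R(s)$.
If $s=X_{i}$ then $u=(\kappa,m)$ with $\kappa\in\{o,z_{i+1},x_{i}\}$ and $m<H_{i}$, so $u\leq(x_{i},m)\in R(s)$.
Finally, every world other than $r$ is below a successor of $r$.
\end{proof}

We say that column $z_{i}$ {\em carries}\/ $\vec{n}^{i}$ in bank $i$, and that column $x_{i}$ carries $\vec{n}^{i}$ in bank $i$ and $\vec{n}^{i+1}$ in bank $i+1$.
Column $o$ carries nothing.
If $\kappa\preceq\kappa'$ then $\kappa'$ carries whatever $\kappa$ carries, in the same bank.
A world is {\em high}\/ if it is a control world, or a data world $(\kappa,m)$ with $m\geq N$.

Let $V$ make atoms true in the following cases, and in no others:
\begin{itemize}
\item if $\kappa$ carries $\vec{n}$ in bank $c$, then $(\kappa,m)$ satisfies $l_{j}^{c}$ when $m<n_{j}$, and $h_{j}^{c}$ when $m\geq n_{j}$,
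\item high worlds satisfy all the atoms $h_{j}^{c}$,
\item $Z_{i}$ and $X_{i}$ satisfy $p_{q_{i}}^{i}$,
\item the $\leq$-maximal worlds that do not satisfy $p_{q}^{c}$ satisfy $\bar{p}_{q}^{c}$.
\end{itemize}
Each clause defines upward closed sets, so $V$ is a valuation.
Every control world is high and has a high successor.
Therefore,
\begin{equation}\label{equation:control}
\text{every control world satisfies all the formulas }h_{j}^{c}\text{ and }\lozenge h_{j}^{c}.
\end{equation}

\begin{lemma}\label{lemma:accepting}
In $(W,\leq,R,V)$ and for the plain version, $r\models A_{M}$ and $r\not\models B_{M}$.
\end{lemma}
\begin{proof}
Register values are at most $N$, so no high world satisfies an atom $l_{j}^{c}$.
Hence, no world satisfies $l_{j}^{c}\wedge h_{j}^{c}$.
No world satisfies $p_{q}^{c}\wedge\bar{p}_{q}^{c}$, and the run does not visit $\no$.
Thus $\Bad$ holds nowhere, and $r\not\models B_{M}$.

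The successors of $X_{0}$ are high or lie in column $x_{0}$, which carries $\vec{0}$ in bank $0$.
Hence, $X_{0}$ is a witness for the second conjunct of $A_{M}$.

It remains to see that the successors of $r$ satisfy $\Prog$.
By the definition of $V(\bar{p}_{q}^{c})$, and since $q_{N}$ is halting, we need only consider the world $X_{i}$, for $i<N$, and the conjunct indexed by $q_{i}$ and $i$ modulo $2$.
Let $\mu$ be the move enabled at $(q_{i},\vec{n}^{i})$ and let $\vec{\varepsilon}$ be its increment.
For all $m$, $j$ and $\varepsilon\in\{0,1\}$,
\begin{equation}\label{equation:column}
\begin{array}{l}
(x_{i},m)\models\square^{\varepsilon}l_{j}^{i}\ \text{ if and only if }\ m<n_{j}^{i}+\varepsilon,\\[2pt]
(x_{i},m)\models\lozenge^{\varepsilon}h_{j}^{i}\ \text{ if and only if }\ m\geq n_{j}^{i}+\varepsilon.
\end{array}
\end{equation}

{\bf Formula $\Test_{\mu}^{i}$:}
If the guard compares registers $k$ and $k+2$ then, by~(\ref{equation:column}), the successor $(x_{i},n_{k+2}^{i})$ of $X_{i}$ is a witness.

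{\bf Formula $\Update_{\mu}^{i}$:}
Column $x_{i}$ carries $\vec{n}^{i}+\vec{\varepsilon}$ in bank $i+1$.
By~(\ref{equation:column}), the conjunction under the box holds at all worlds $(x_{i},m)$.
By~(\ref{equation:control}), it holds at $Z_{i+1}$.

{\bf Formula $\Next_{\mu}^{i}$:}
The world $Z_{i+1}$ is a witness.
Indeed, its successors are the high world $(o,H_{i+1}-1)$ and worlds of column $z_{i+1}$, which carries a vector in bank $i+1$.
\end{proof}

\begin{lemma}\label{lemma:accepting:reflexive}
There exists a model based on a finite, reflexive and $\lozenge$-transitive frame in which every world satisfies exactly one of $e_{0}$ and $e_{1}$ and in which, for the alternating version, some world satisfies $A_{M}$ and does not satisfy $B_{M}$.
\end{lemma}
\begin{proof}
Take the set $W\times\{0,1\}$.
Put $(s,a)$ below $(t,b)$ when $s\leq t$ and $a=b$.
Make $(t,b)$ a successor of $(s,a)$ when $sRt$ or $(t,b)=(s,a)$.
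Let $(s,a)$ satisfy $e_{a}$ and the atoms true at $s$.
Both confluences and $\lozenge$-transitivity are inherited from Lemma~\ref{lemma:frame}, the cases involving a loop being trivial.

For all atoms $p$ of the two banks, $(s,a)\models\blacksquare p$ if and only if $s\models\square p$, and $(s,a)\models\blacklozenge p$ if and only if $s\models\lozenge p$.
In $A_{M}$, the operators $\blacksquare$ and $\blacklozenge$ are applied only to such atoms.
Hence, the proof of Lemma~\ref{lemma:accepting} applies to $(r,0)$, provided that each remaining box is also checked on the loop at the world where it is evaluated.
For $\square\Prog$, this world is $(r,0)$, which satisfies all the atoms $\bar{p}_{q}^{c}$.
The other boxes are those of $\Update$, of $\Next$ and of the second conjunct of $A_{M}$.
They are evaluated at copies of control worlds, where their scopes hold by~(\ref{equation:control}).
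\end{proof}

\section{Undecidability}\label{section:undecidability}

We can now prove our main results.

\begin{proposition}\label{proposition:interval}
A set $\Lambda$ of formulas is undecidable in each of the following cases:
\begin{enumerate}
\item $\Lambda$ includes $\PML+\fd$, and its members are valid in all finite acyclic $\lozenge$-transitive frames,
\item $\Lambda$ includes $\PML+\fb$, and its members are valid in all finite acyclic $\square$-transitive frames,
\item $\Lambda$ includes $\LIK+\fb$, and its members are valid in all finite reflexive $\square$-transitive frames.
\end{enumerate}
In the first two cases, membership in $\Lambda$ is already undecidable for sequents of modal degree at most $3$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma:inseparable}, it suffices to compute from $M$ a formula that is in $\Lambda$ if $M$ rejects, and is not in $\Lambda$ if $M$ accepts.

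(1) Take $A_{M}\rightarrow B_{M}$, in the plain version.
If $M$ rejects then this sequent is valid in all $\lozenge$-transitive frames by Lemma~\ref{lemma:rejecting}.
Hence, it belongs to $\PML+\fd$ by Lemma~\ref{lemma:completeness}.
If $M$ accepts then it is not in $\Lambda$ by Lemmas~\ref{lemma:frame} and~\ref{lemma:accepting}.

(2) Take $B_{M}^{\partial}\rightarrow A_{M}^{\partial}$, in the plain version, and combine the previous argument with Lemma~\ref{lemma:duality}.

(3) Take, in the alternating version,
$$\square(e_{0}\vee e_{1})\wedge\square\neg(e_{0}\wedge e_{1})\wedge B_{M}^{\partial}\rightarrow A_{M}^{\partial}.$$
If $M$ accepts then the dual of the model of Lemma~\ref{lemma:accepting:reflexive} refutes this formula, so it is not in $\Lambda$.
Now suppose the formula is not in $\Lambda$.
By Lemma~\ref{lemma:completeness}, in some model based on a $\square$-transitive frame, some world $r$ satisfies its antecedent and does not satisfy $A_{M}^{\partial}$.
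By Lemma~\ref{lemma:far}, every world of $R^{+}(r)$ satisfies exactly one of $e_{0}$ and $e_{1}$.
This remains true in the dual model, which is based on a $\lozenge$-transitive frame and in which $r\models A_{M}$ and $r\not\models B_{M}$.
By Lemma~\ref{lemma:rejecting}, $M$ does not reject.
\end{proof}

\begin{proposition}[Undecidability]\label{proposition:undecidable}
The calculi $\PML+\fb$ and $\PML+\fd$ are undecidable.
The logics
$$\LIK+\fb,\qquad\LIK+\fd,\qquad\LIK+\D+\fb,\qquad\LIK+\T+\fb$$
are undecidable and lack the finite frame property.
The same is true of the extension of $\LIK$ by L\"{o}b's axiom $\square(\square p\rightarrow p)\rightarrow\square p$.
\end{proposition}
\begin{proof}
Except for the last logic, undecidability follows from Proposition~\ref{proposition:interval} and Lemma~\ref{lemma:completeness}.

The usual derivation of $\fb$ from L\"{o}b's axiom, by substitution of $p\wedge\square p$ for $p$, can be carried out in $\LIK$.
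Moreover, L\"{o}b's axiom is valid in finite acyclic $\square$-transitive frames.
Indeed, if $s\models\square(\square p\rightarrow p)$ then $\square p\rightarrow p$ holds throughout $R^{+}(s)$ by Lemma~\ref{lemma:far}.
So does $p$, by induction on the length of the longest outgoing $R$-path.
Hence, Proposition~\ref{proposition:interval}(2) applies.

All five logics are finitely axiomatized, so none of them has the finite frame property.
\end{proof}

In algebraic terms, the positive modal algebras satisfying $\square a\leq\square\square a$ have an undecidable equational theory, and so have those satisfying $\lozenge\lozenge a\leq\lozenge a$.
Restricting attention to finite frames does not help.

\begin{proposition}
The set of all sequents valid in all finite $\lozenge$-transitive frames is not recursively enumerable.
The same holds for finite $\square$-transitive frames.
\end{proposition}
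\begin{proof}
These sets have recursively enumerable complements, and they are undecidable by Proposition~\ref{proposition:interval}.
\end{proof}

\section{Layered frames}\label{section:layers}

The plain version measures ranks from worlds without successors.
The alternating version dispenses with such worlds, but it needs $\fb$ to propagate its assumption on $e_{0}$ and $e_{1}$.
Neither is available for serial $\lozenge$-transitive frames, and we now show that their logic is decidable.

A sequent $A\rightarrow B$ is {\em descending}\/ if for every atom $p$, each occurrence of $p$ in $A$ is at least as deep as each occurrence of $p$ in $B$.
Examples are $\fd$, $\square p\rightarrow p$, $\lozenge\square p\rightarrow\square p$, $\lozenge\square p\rightarrow\square\lozenge p$ and $\square\lozenge p\rightarrow\lozenge\square p$.

We stratify the canonical model by modal degree, in the spirit of Fine's proof that uniform extensions of the classical logic $\mathbf{KD}$ have the finite model property~\cite{Fine}; see also~\cite{Ghilardi}.
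The additional idea is to let the intuitionistic order run across the layers.
This is what allows an atom to occur at different depths.

In this section, let $\LL$ be a logic containing $\D$ and let $E$ be a formula outside $\LL$.
Let $\Sigma$ be the set of subformulas of $E$ and let $d=\degre(E)+1$.
We use the canonical model of $\LL$.
For all $k\in\N$, let $k^{-}=\max\{k-1,0\}$.

Let $\Delta_{0}$ be the set of formulas $\LL$-equivalent to $\top$ or $\bot$.
Let $\Delta_{k+1}$ be the closure of $\Sigma\cup\Delta_{k}\cup\{\square B,\lozenge B: B\in\Delta_{k}\}$ under $\wedge$, $\vee$ and $\LL$-equivalence.
Each $\Delta_{k}$ is finite modulo $\LL$-equivalence, so we may form conjunctions and disjunctions of its subsets.
If $B\in\Delta_{k^{-}}$ then $\square B$ and $\lozenge B$ are in $\Delta_{k}$.
For $k=0$, this is because $\lozenge\top$ and $\neg\square\bot$ belong to $\LL$, by $\D$ and $\Af$.

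For all $s\in W_{c}$ and $0\leq k\leq d$, let $s_{k}$ be the pair $(k,s\cap\Delta_{k})$.
Let $W'$ be the finite set of all these pairs.
Define
\begin{itemize}
\item $s_{k}\leq't_{m}$ if and only if $k\leq m$ and $s\cap\Delta_{k}\subseteq t$,
\item $s_{k}R't_{m}$ if and only if $m=k^{-}$ and for all $B\in\Delta_{m}$, $\square B\in s$ implies $B\in t$, and $B\in t$ implies $\lozenge B\in s$.
\end{itemize}
These conditions depend only on the pairs $s_{k}$ and $t_{m}$.
Notice that $sR_{c}t$ implies $s_{k}R't_{k^{-}}$.

\begin{lemma}\label{lemma:layer}
Let $s_{k}\in W'$ and $B\in\Delta_{k^{-}}$.
Then $\square B\in s$ if and only if $B\in t$ for all $t_{k^{-}}\in R'(s_{k})$.
Likewise, $\lozenge B\in s$ if and only if $B\in t$ for some $t_{k^{-}}\in R'(s_{k})$.
\end{lemma}
\begin{proof}
By the definition of $R'$, the last remark and Lemma~\ref{lemma:truth}.
\end{proof}

\begin{lemma}\label{lemma:layered:frame}
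$(W',\leq',R')$ is a finite serial frame.
\end{lemma}
\begin{proof}
The relation $\leq'$ is a preorder, and $R'$ is serial because $R_{c}$ is.
Suppose $s_{k}\leq'u_{m}$.
Notice that $k^{-}\leq m^{-}$.

For forward confluence, let $s_{k}R't_{k^{-}}$ and $B=\bigwedge(t\cap\Delta_{k^{-}})$.
Then $\lozenge B\in s\cap\Delta_{k}\subseteq u$.
Hence, some $v\in R_{c}(u)$ contains $B$.
Thus $u_{m}R'v_{m^{-}}$ and $t_{k^{-}}\leq'v_{m^{-}}$.

For downward confluence, let $u_{m}R'v_{m^{-}}$ and $C=\bigvee(\Delta_{k^{-}}\setminus v)$.
Since $v$ is prime, $C\notin v$.
Hence $\square C\notin u$ and, since $\square C\in\Delta_{k}$, $\square C\notin s$.
Consequently, some $t\in R_{c}(s)$ omits $C$.
Thus $s_{k}R't_{k^{-}}$ and $t_{k^{-}}\leq'v_{m^{-}}$.
\end{proof}

\begin{lemma}\label{lemma:descending}
Every descending sequent in $\LL$ is valid in $(W',\leq',R')$.
\end{lemma}
\begin{proof}
Let $V$ be any valuation on this frame.
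For all atoms $p$ and $0\leq k\leq d$, let
$$p[k]=\bigvee\Big\{\bigwedge(s\cap\Delta_{k}): s_{k}\in V(p)\Big\}\in\Delta_{k}.$$
For $k<0$, let $p[k]=p[0]$.
Since $V(p)$ is upward closed, $s_{k}\in V(p)$ if and only if $p[k]\in s$.
Since $s_{k}\leq's_{k+1}$ for $0\leq k<d$, the prime filter theorem gives
\begin{equation}\label{equation:monotone}
p[k]\rightarrow p[m]\in\LL\quad\text{whenever }k\leq m\leq d.
\end{equation}
For all positive $C$, let $C[k]$ result from $C$ by replacing each occurrence of an atom $p$ at depth $a$ by $p[k-a]$.
For $0\leq k\leq d$, we have $(\square C)[k]=\square(C[k^{-}])$ and $(\lozenge C)[k]=\lozenge(C[k^{-}])$.
By induction on $C$ and Lemma~\ref{lemma:layer}, it follows that $C[k]\in\Delta_{k}$, and that $s_{k}\models C$ if and only if $C[k]\in s$.

Now let $A\rightarrow B\in\LL$ be descending and let $0\leq k\leq d$.
For each atom $p$, let $a_{p}$ be the greatest depth of an occurrence of $p$ in $B$, or $0$ if there is none.
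Let $\sigma$ be the substitution sending $p$ to $p[k-a_{p}]$.
Occurrences of $p$ have depth at least $a_{p}$ in $A$ and at most $a_{p}$ in $B$.
By~(\ref{equation:monotone}) and the monotonicity of positive formulas, $A[k]\rightarrow\sigma(A)$ and $\sigma(B)\rightarrow B[k]$ belong to $\LL$.
So does $\sigma(A)\rightarrow\sigma(B)$.
Hence $A[k]\rightarrow B[k]\in\LL$, and every world $s_{k}$ satisfying $A$ satisfies $B$.
\end{proof}

Let $V'(p)=\{s_{k}\in W': p\in s\cap\Delta_{k}\}$, and let $R''$ be the reflexive closure of $R'$.
Then $V'$ is a valuation, and $(W',\leq',R'')$ is a frame as well.

\begin{lemma}[Layered Truth Lemma]\label{lemma:layered:truth}
Let $B\in\Sigma$ and $\degre(B)<k\leq d$.
In $(W',\leq',R',V')$, $s_{k}\models B$ if and only if $B\in s$.
If $\LL$ contains $\T$ then the same holds in $(W',\leq',R'',V')$.
\end{lemma}
\begin{proof}
By induction on $B$, for all $k$ simultaneously.
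Since $k\geq1$, $\Sigma\subseteq\Delta_{k}$.
The cases of atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are immediate.

{\bf Case $B=C\rightarrow C'$:}
Suppose $B\in s$ and $s_{k}\leq't_{m}$.
Then $B\in t$ and $m\geq k$.
By induction hypothesis, if $t_{m}\models C$ then $t_{m}\models C'$.
Conversely, suppose $B\notin s$.
By Lemma~\ref{lemma:truth}, some prime filter $t\supseteq s$ contains $C$ and omits $C'$.
Then $s_{k}\leq't_{k}$ and, by induction hypothesis, $t_{k}\models C$ and $t_{k}\not\models C'$.

{\bf Cases $B=\square C$ and $B=\lozenge C$:}
Here $k\geq2$, $C\in\Delta_{k-1}$ and $\degre(C)<k-1$.
For $R'$, apply Lemma~\ref{lemma:layer} and the induction hypothesis.
For $R''$, the loop at $s_{k}$ changes nothing.
Indeed, the induction hypothesis applies to $C$ at $s_{k}$ and, by $\T$, $\square C\in s$ implies $C\in s$, and $C\in s$ implies $\lozenge C\in s$.
\end{proof}

\section{Finite frame property}\label{section:ffp}

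\begin{proposition}[Finite Frame Property]\label{proposition:ffp}
For all sets $\Gamma$ of descending sequents, $\LIK+\D+\Gamma$ has the finite frame property.
So has $\LIK+\T+\fd$.
\end{proposition}
\begin{proof}
Let $\LL$ be one of these logics and let $E\notin\LL$.
Choose $s\in W_{c}$ omitting $E$ and apply the construction of Section~\ref{section:layers}.

If $\LL=\LIK+\D+\Gamma$ then $(W',\leq',R')$ validates $\LL$ by Lemmas~\ref{lemma:layered:frame} and~\ref{lemma:descending}.
By Lemma~\ref{lemma:layered:truth}, it refutes $E$ at $s_{d}$.

If $\LL=\LIK+\T+\fd$ then $(W',\leq',R')$ is $\lozenge$-transitive by Lemmas~\ref{lemma:descending} and~\ref{lemma:correspondence}.
Adding all loops preserves $\lozenge$-transitivity.
Hence, $(W',\leq',R'')$ validates $\LL$.
By Lemma~\ref{lemma:layered:truth}, it refutes $E$ at $s_{d}$.
\end{proof}

By Proposition~\ref{proposition:undecidable}, the axiom $\D$ cannot be omitted from the first statement.

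\begin{proposition}[Decidability]
For all finite sets $\Gamma$ of descending sequents, $\LIK+\D+\Gamma$ is decidable.
The logics $\LIK+\D+\fd$ and $\LIK+\T+\fd$ are decidable.
So are the four calculi obtained by adding one of $\fb$ and $\fd$ to $\PML+\D$ or to $\PML+\T$.
\end{proposition}
\begin{proof}
The logics in question are finitely axiomatized, so they are decidable by Proposition~\ref{proposition:ffp}.
By Lemma~\ref{lemma:completeness}, the two calculi with $\fd$ consist of the sequents belonging to $\LIK+\D+\fd$ and to $\LIK+\T+\fd$ respectively.
By Lemmas~\ref{lemma:duality} and~\ref{lemma:completeness}, a sequent $A\rightarrow B$ belongs to one of the two calculi with $\fb$ if and only if $B^{\partial}\rightarrow A^{\partial}$ belongs to the corresponding calculus with $\fd$.
\end{proof}

\end{document}
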